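# Independence Clustering with a Linear Number of Entropy Evaluations, with Application to Matroid Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence clustering asks for the finest partition of $N$ random variables into mutually independent groups. Ryabko (2017) solved it with $O(kN^2)$ information comparisons for $k$ groups and left its complexity open. We settle the question for randomized algorithms that evaluate joint entropies: the answer is $\Theta(N)$, even when $k$ is unknown. Our scheme never errs, runs in expected polynomial time, and needs no faithfulness or pairwise dependence assumption. It uses the additivity of entropy over independent sources to superpose many dependence tests in one evaluation, and then separates their outcomes. It remains consistent when entropies are estimated from data. Since the analysis uses only submodularity, it also finds the components of any matroid, and learns any partition matroid, with $O(N)$ expected rank queries.

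## 1 Introduction

Let $(Z_v)_{v\in V}$ be $N$ random variables, or $N$ random processes. They fall into an unknown number $k$ of mutually independent groups, and $\Pi$ denotes the finest such partition of $V$. For any $S\subseteq V$, a learner may evaluate the joint entropy $H(S)$ of $(Z_v)_{v\in S}$. The task is to recover $\Pi$ with as few evaluations as possible.

This is a basic form of structure learning, since each group can afterwards be modeled separately. Pairwise similarities do not solve it: uniform bits subject to one long parity constraint are pairwise independent, yet they form a single group. Ryabko [17] introduced the name *independence clustering*. He gave an algorithm with $O(kN^2)$ comparisons of mutual informations, and one with $N^{O(k)}$ evaluations for stationary ergodic samples. He asked for better upper bounds and for lower bounds, noting that the answer may depend on the oracle.

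One line of earlier work uses only the submodularity of $H$. Cunningham [10] studied the decomposition of submodular functions, whose components can be found with $O(N^2)$ evaluations [2]. Symmetric submodular minimization [16] and info-clustering [7] solve more general problems at a higher cost.

A second line obtains linear bounds for particular functions. With cut queries, $O(N)$ evaluations find the components of a graph [1], of a weighted graph [12], and of a hypergraph [6]. With rank queries, $O(N)$ evaluations learn a partition matroid with unit capacities, while the bound for general capacities is $O(N+k\log r)$, where $r$ is the rank [5]. These methods use an explicit formula for the function, as a sum over edges or parts. An entropy has no such formula. To our knowledge, no $o(N\log N)$ bound was known for general entropies or general matroids.

A closely related problem is addressed by the deinterleaving scheme of Pinsolle, Goudet, Enderli, Lamprier and Hao [15]. They recover independent emitters from a superposition of pulse trains through a score that adds one entropy per emitter. This additivity underlies their consistency theorem and lets them rescore groups separately. Their search among partitions, however, is exhaustive or heuristic. We use the same additivity to carry out the search. If many dependence tests are placed on suitably independent variables, a single information value is the sum of their outcomes, and a few such sums reveal all the outcomes.

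We prove that this can be arranged for every submodular function, with $O(N)$ evaluations in total, and that this order is optimal. Several tools are borrowed. Contraction rounds, subsampling to isolate one neighbor, and coin weighing appear together in [1, 12], and independent families appear in [5, 6]. The sampling argument follows [8, 11]. Optimal weighing with real weights is due to Choi [9]; we prove the special case we need. The new steps are an exact superposition identity for arbitrary submodular functions, a test that removes the variables violating its hypothesis, and a separate procedure for the case where large superpositions cannot be formed.

Section 2 defines the model and states the lower bound. Section 3 gives the scheme and the main theorem. Section 4 treats estimated entropies, Section 5 gives applications, and Section 6 discusses limitations. The proofs are in the appendices.

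## 2 Independent groups and entropy scores

### 2.1 Independent families

A *score* is a function $H:2^V\to\mathbb R$ with $H(\emptyset)=0$. Elements of $V$ are *items*, and we write $x$ for $\{x\}$. Logarithms are in base 2 unless indicated. For disjoint $A,B,C$, set
$$H(A|C)=H(A\cup C)-H(C),\qquad I(A;B|C)=H(A|C)+H(B|C)-H(A\cup B|C).$$

**Assumption $(\mathcal S)$.** The score is submodular: $I(A;B|C)\ge0$ for all disjoint $A,B,C$.

Shannon entropy satisfies $(\mathcal S)$, which is assumed throughout. The chain rule
$$I(A;B\cup B'|C)=I(A;B|C)+I(A;B'|B\cup C)$$
shows that $I$ is nondecreasing in its first two arguments.

Let $\mathcal B$ be a family of disjoint sets, called *classes*, whose union $W$ is disjoint from $C$. The family is *independent given $C$* if $H(W|C)=\sum_{\beta\in\mathcal B}H(\beta|C)$. We omit $C$ when it is empty.

Three operations preserve $(\mathcal S)$. A *minor* restricts $H(\cdot|C)$ to a subset of $V\setminus C$. The *dual* is $H^*(S)=H(V\setminus S)-H(V)$. *Contracting* a set means treating it as one item.

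The following facts are classical; see [10].

**Proposition 1.**

(a) *If $\mathcal B$ is independent given $C$, then $H(S|C)=\sum_\beta H(S\cap\beta|C)$ for every $S\subseteq W$. Independence is preserved by merging classes, shrinking them, or moving items from $W$ to $C$.*

(b) *There is a unique finest independent partition $\Pi$ of $V$, and the independent partitions are exactly its coarsenings. We call its parts* clusters, *and we call a set* pure *if it lies in one cluster.*

(c) *If $A$ and $B$ are pure and $I(A;B|C)>0$, then $A\cup B$ is pure. The clusters of a minor are pure.*

(d) *Contracting pure sets or passing to the dual leaves the clusters unchanged. Deleting a cluster leaves the others unchanged.*

### 2.2 Cost of a clustering

**Assumption $(\mathcal O)$.** One evaluation returns the exact value of $H(S)$ for a chosen $S$. Real numbers can be added, subtracted and compared in unit time.

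**Theorem 1.** *Let $N\ge5$. An algorithm that finds $\Pi$ with probability at least $2/3$ on every input needs at least $(N-4)/3$ expected evaluations on some input. This holds even for entropies of binary variables with $k=2$ known.*

An oracle with yes/no answers could not match this bound for general $k$, because there are $2^{\Theta(N\log N)}$ partitions. A linear scheme must therefore extract order $\log N$ bits per evaluation.

## 3 Clustering Scheme

### 3.1 Superposition of dependence tests

A *frame* is a pair $(C,\mathcal B)$ in which $\mathcal B$ is a family of pure sets, independent given $C$. Its union is denoted by $W$. We identify a subfamily $S$ with its union and write $\bar S=W\setminus S$.

The *weight* of an item $x\notin C\cup W$ is $w_x=I(x;W|C)$. A class $\beta$ is a *parent* of $x$ if
$$I(x;\beta\,|\,C\cup(W\setminus\beta))>0 .$$
An item lies in the same cluster as its parents. It is *simple* if it has exactly one parent, denoted by $\beta(x)$.

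**Proposition 2.** *Let $S$ be a subfamily of a frame.*

(a) *We have $I(x;S|C\cup\bar S)=0$ if and only if $S$ contains no parent of $x$. Hence $w_x>0$ if and only if $x$ has a parent, and $I(x;S|C)=w_x$ if and only if $S$ contains all its parents.*

(b) *For every $A$ disjoint from $C\cup W$, we have $I(A;S|C)+I(A;\bar S|C)\le I(A;W|C)$.*

This gives a quadratic procedure, INSERT. Add the items one at a time, maintaining the clusters of the items seen so far, and merge each new item with its parents.

A *batch* is a set $T$ disjoint from $C\cup W$ whose singletons are independent both given $C$ and given $C\cup W$. Once the singleton scores are known, this property is checked with two evaluations. The next identity is the basis of the scheme.

**Proposition 3.** *If $T$ is a batch of simple items, then for every $A\subseteq T$ and every subfamily $S$,*
$$I(A;S|C)=\sum_{x\in A}w_x\,\mathbf 1[\beta(x)\in S].\tag{1}$$

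Coin weighing recovers the $|T|$ indicators in (1) from $O(|T|/\log|T|)$ sums. If $|T|$ is a fixed power of $N$, all parents are then found at a constant cost per item.

### 3.2 Building and using frames

We first need a frame with many simple items. Let $C,W,X$ be disjoint, with $X\neq\emptyset$ and $I(x;W|C)>0$ for all $x\in X$. Suppose that $X$ is divided into *blocks*. The procedure FRAME$(C,W,X)$ draws $2|W|$ independent uniform items of $X$ and takes the union $U$ of their blocks. It computes the clusters of the minor $H(\cdot|C)$ on $W\cup U$ and returns the family $\mathcal B$ of their nonempty intersections with $W$.

A block $Z$ is *regular* if its items are simple and the sets $\beta\cup\{x\in Z:\beta(x)=\beta\}$, for $\beta\in\mathcal B$, are independent given $C$.

**Proposition 4.** *The pair $(C,\mathcal B)$ is a frame. The expected number of items in regular blocks is at least $|X|/2$.*

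Two difficulties remain: the simple items are not identified, and large batches may not exist. The next proposition overcomes both. Let $n$ be the current number of items. The *gain* of a partition is $n$ minus its number of parts. Fix $K=2^{23}$ and a sufficiently large absolute constant $n_*\ge K$.

**Proposition 5.** *Let $n\ge n_*$, let $(C,\mathcal B)$ be a frame, and let $X\subseteq V\setminus(C\cup W)$ contain $g$ simple items. A polynomial-time procedure* ATTACH$(C,\mathcal B,X)$ *uses $O(n)$ evaluations and returns a partition of $V$ into pure sets, with expected gain at least $g/18-n/K$.*

### 3.3 Search in the space of partitions

**Algorithm 1.** Repeat the following round until no item remains. Output items are expanded into the original items they represent.

1. Output and delete every item $x$ with $I(x;V\setminus x)=0$. Set $n=|V|$. If $n<n_*$, finish with INSERT.
2. Starting from $B=\emptyset$, scan $V$ and add $x$ to $B$ whenever $I(x;B)=0$. Set $Y=V\setminus B$.
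3. If $|Y|<n/200$, use the dual score: compute $\mathcal B=\text{FRAME}(\emptyset,Y,B)$ and run ATTACH$(\emptyset,\mathcal B,B)$.
4. Otherwise, do both of the following.
   - (a) For $j=0,\dots,23$, form $W$ by keeping each item of $B$ independently with probability $2^{-j}$. Run ATTACH$(B\setminus W,\{\{v\}:v\in W\},Y)$.
   - (b) Draw a uniform subset $W\subseteq B$ of size $\lceil |B|/K\rceil$. Set $C=B\setminus W$ and $X=\{y\in Y:I(y;W|C)>0\}$. If $X\ne\emptyset$, run ATTACH$(C,\text{FRAME}(C,W,X),X)$.
5. Take the finest common coarsening of the partitions returned by ATTACH, and contract its parts.

In steps 3 and 4(b), FRAME uses singleton blocks and clusters its minor by a recursive call to Algorithm 1.

**Theorem 2.** *Under $(\mathcal S)$ and $(\mathcal O)$, Algorithm 1 returns $\Pi$ with probability one. It uses at most $\kappa N$ evaluations in expectation, for an absolute constant $\kappa$, and its expected running time is polynomial in $N$.*

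Together with Theorem 1, this shows that the randomized complexity is $\Theta(N)$.

## 4 Consistency with estimated scores

Algorithm 1 uses the score only to test whether integer combinations of its values vanish. Given an estimate $\hat H_L$ from a sample of length $L$, we run it with *tolerance* $\tau$: a combination is declared zero when its estimate has absolute value at most $\tau$. Let $e_L=\max_S|\hat H_L(S)-H(S)|$.

**Theorem 3.**

(a) *Suppose that $\tau_L\to0$ and $e_L/\tau_L\to0$ almost surely. Then, almost surely for all large $L$, the algorithm with tolerance $\tau_L$ behaves exactly as it does with the true score.*

(b) *Suppose only that $e_L\to0$ in probability, and that $k$ is known. Fix tolerances $\tau_1>\tau_2>\cdots$ tending to zero. Try them in order, abandon each run that exceeds $2\kappa N$ evaluations, and return the first output with $k$ parts. There is an index $j_0$, depending on $H$ and the tolerances, such that for every $i\ge1$,*
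$$\liminf_{L\to\infty}\mathbb P(\Pi\text{ is returned within }j_0+i\text{ runs})\ge1-2^{-i}.$$

For i.i.d. samples on finite alphabets, part (a) applies to empirical entropies with $\tau_L=L^{-1/3}$.

For jointly stationary ergodic processes on finite alphabets, we follow the idea of Ryabko's sum-information and take $H(S)=\sum_{\ell\ge1}2^{-\ell}H_\ell(S)$. Here $H_\ell(S)$ is the entropy of $\ell$ consecutive observations of the processes in $S$. Independence for this score is independence of the processes. Empirical block entropies give $e_L\to0$ by the ergodic theorem and dominated convergence, so part (b) applies. Consistency in this setting is impossible when $k$ is unknown [17]; see also [18].

## 5 Applications and comparison with earlier bounds

Theorem 2 gives $O(N)$ expected evaluations in each of the following settings.

- **Matroids.** The clusters of a rank function are the connected components of the matroid.
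- **Partition matroids.** Let $H(S)=\sum_i\min(|S\cap A_i|,r_i)$, where the $A_i$ partition $V$ and $1\le r_i<|A_i|$. The clusters are the $A_i$, and $k$ further queries give the $r_i$. For randomized algorithms, this removes the term $k\log r$ from [5].
- **Gaussian models.** For a positive definite matrix $\Sigma$, the clusters of $S\mapsto\log\det\Sigma_S$ give its finest block-diagonal form.
- **Quantum states.** Von Neumann entropy satisfies $(\mathcal S)$ [13], and its clusters give the finest tensor factorization over the subsystems.
- **Graphs and hypergraphs.** The clusters of a cut function are the connected components, so the linear bounds for finding components in [1, 6, 12] are special cases.

## 6 Discussion and Perspectives

For randomized algorithms with an entropy oracle, finding all independent groups costs the same, up to a constant factor, as evaluating the $N$ marginal entropies. Dependence of high order does not increase this cost, and neither does an unknown number of groups.

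The result concerns the order of growth. Our constants are very large, and we do not claim a practical algorithm. Theorem 3 is asymptotic, since the precision it requires depends on the distribution. Natural next steps are to reduce the constants and to relate the number of evaluations to their precision.

## References

[1] S. Apers, Y. Efron, P. Gawrychowski, T. Lee, S. Mukhopadhyay, D. Nanongkai. Cut query algorithms with star contraction. FOCS, 2022.

[2] R. Bixby, W. Cunningham, D. Topkis. The partial order of a polymatroid extreme point. *Math. Oper. Res.*, 1985.

[3] N. Bshouty. Optimal algorithms for the coin weighing problem with a spring scale. COLT, 2009.

[4] D. Cantor, W. Mills. Determination of a subset from certain combinatorial properties. *Canad. J. Math.*, 1966.

[5] D. Chakrabarty, H. Liao. Learning partitions using rank queries. FSTTCS, 2024.

[6] D. Chakrabarty, H. Liao. Query complexity of hypergraph connectivity and learnability using CUT oracles. Preprint; cited from memory and not used in the proofs.

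[7] C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced, T. Liu. Info-clustering: a mathematical theory for data clustering. *IEEE Trans. Mol. Biol. Multi-Scale Commun.*, 2016.

[8] T. Chan. Backwards analysis of the Karger–Klein–Tarjan algorithm for minimum spanning trees. *Inform. Process. Lett.*, 1998.

[9] S.-S. Choi. Polynomial time optimal query algorithms for finding graphs with arbitrary real weights. COLT, 2013.

[10] W. Cunningham. Decomposition of submodular functions. *Combinatorica*, 1983.

[11] D. Karger, P. Klein, R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM*, 1995.

[12] H. Liao, D. Chakrabarty. Learning spanning forests optimally in weighted undirected graphs with CUT queries. ALT, 2024.

[13] E. Lieb, M. B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.*, 1973.

[14] B. Lindström. On a combinatorial problem in number theory. *Canad. Math. Bull.*, 1965.

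[15] J. Pinsolle, O. Goudet, C. Enderli, S. Lamprier, J.-K. Hao. Deinterleaving of discrete renewal process mixtures with application to electronic support measures. arXiv:2402.09166, 2024.

[16] M. Queyranne. Minimizing symmetric submodular functions. *Math. Program.*, 1998.

[17] D. Ryabko. Independence clustering (without a matrix). NeurIPS, 2017. arXiv:1703.06700.

[18] S. Yao. Independence is not always consistently testable. arXiv:2608.07860, 2026.

## A Proofs of Propositions 1 to 4

**Proof of Proposition 1.** (a) Order the classes. Then
$$\sum_jH(\beta_j|C)-H(W|C)=\sum_jI(\beta_j;\beta_1\cup\dots\cup\beta_{j-1}|C).$$
Every term on the right vanishes. By monotonicity, it still vanishes after the classes are intersected with $S$. This proves the formula and the claims on merging and shrinking. For $D\subseteq W$ and $S\subseteq W\setminus D$, the formula gives
$$H(S|C\cup D)=\sum_\beta\big[H((S\cup D)\cap\beta|C)-H(D\cap\beta|C)\big].$$
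The term of $\beta$ depends on $S$ only through $S\cap\beta$, and it is zero when that set is empty. Thus the sets $\beta\setminus D$ are independent given $C\cup D$.

(b) The partition $\{V\}$ is independent. By (a), so are the common refinement of two independent partitions and every coarsening of one.

(c) By (a), subsets of distinct clusters are independent given any set disjoint from them. This proves the first claim. It also shows that $\Pi$ induces an independent partition of every minor, which proves the second.

(d) If $\Pi'$ is independent for $H$, then $H^*(S)=\sum_{A\in\Pi'}[H(A\setminus S)-H(A)]$, so $\Pi'$ is independent for $H^*$. The converse follows from $H^{**}=H$. After a contraction, the independent partitions are those of $V$ that keep the contracted set together, and $\Pi$ is one of them. Finally, if $A$ is a cluster, a partition of $V\setminus A$ is independent exactly when adding the part $A$ gives an independent partition of $V$. ∎

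**Proof of Proposition 2.** Since $I(S;\bar S|C)=0$, the chain rule gives
$$I(A;S|C\cup\bar S)=I(S;\bar S\cup A|C).\tag{2}$$
For $A=x$, this vanishes exactly when $S$ is a union of clusters of the minor $H(\cdot|C)$ on $W\cup x$. Every non-parent is therefore such a union, and so is every union of non-parents. Conversely, if $S$ contains a parent $\beta$, the chain rule gives
$$I(x;S|C\cup\bar S)\ge I(x;\beta|C\cup(W\setminus\beta))>0.$$
The rest of (a) follows by taking $S=W$, and from $w_x=I(x;S|C)+I(x;\bar S|C\cup S)$.

For (b), the left side of (2) equals $I(A;W|C)-I(A;\bar S|C)$, and the right side is at least $I(A;S|C)$. ∎

This also proves that INSERT is correct. Old clusters remain pure after an insertion. The non-parents are unions of new clusters, so they are clusters. The new item and its parents form a pure set by Proposition 1(c).

**Proof of Proposition 3.** Proposition 2 gives (1) for singletons. The function $H(\cdot|C)$ is additive on $T$, and $H(\cdot|C\cup S)$ is subadditive. Hence
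$$I(A;S|C)=H(A|C)-H(A|C\cup S)\ge\sum_{x\in A}w_x\mathbf 1[\beta(x)\in S].$$
The same holds for $\bar S$, and the two lower bounds add up to $\sum_{x\in A}w_x$. On the other hand, Proposition 2(b) and the definition of a batch give
$$I(A;S|C)+I(A;\bar S|C)\le I(A;W|C)=\sum_{x\in A}w_x .$$
Both lower bounds are therefore equalities. ∎

**Proof of Proposition 4.** Proposition 1(a) and (c) show that $(C,\mathcal B)$ is a frame.

Each block $Z$ defines an equivalence relation on $W$: membership in the same cluster of $H(\cdot|C)$ on $W\cup Z$. Let $t=|W|$, and draw one more block in the same way as the $2t$ sampled ones. Call a draw *essential* if its relation is not contained in the equivalence relation generated by the other draws. When the relations are added in order, every essential draw lowers the number of equivalence classes. There are thus at most $t-1$ essential draws. By symmetry, the extra draw is essential with probability at most $(t-1)/(2t+1)<1/2$.

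Suppose that the extra block $Z$ is not essential. By Proposition 1(c), each sampled relation refines $\mathcal B$. Hence every cluster of the minor on $W\cup Z$ meets at most one class of $\mathcal B$. It also meets at least one, because $I(x;W|C)>0$ for $x\in Z$. Grouping these clusters by class gives sets $\beta\cup Z_\beta$ that are independent given $C$. By Proposition 1(a), an item of $Z_\beta$ has no parent other than $\beta$. It has a parent because its weight is positive. So $Z$ is regular.

The extra block is the block of a uniform item of $X$, which proves the claim. ∎

## B Proof of Theorem 1

Take a bipartition $\{R,V\setminus R\}$ with both parts of size at least two. Let the variables be uniform bits conditioned on even parity in each part. Then
$$H(S)=|S|-\mathbf 1[R\subseteq S]-\mathbf 1[V\setminus R\subseteq S],$$
and the two parts are the clusters. There are $2^{N-1}-N-1\ge2^{N-2}$ such instances, and each query has at most two possible answers. On a uniform instance, a deterministic algorithm with at most $q$ queries therefore succeeds with probability at most $2^{q-N+2}$. By averaging, the same holds for a randomized one.

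Now take an algorithm with success probability at least $2/3$ and expected cost at most $\bar q$. Stop it if it tries to exceed $3\bar q$ queries. By Markov's inequality it still succeeds with probability at least $1/3$. Hence $3\bar q\ge N-2-\log3\ge N-4$. ∎

## C Proof of Proposition 5

Set $b=\lceil n^{1/6}\rceil$. Some procedures below may be run on inputs that violate their hypotheses. They give up if an answer cannot be decoded or if their evaluation bound is exceeded. An item $x$ is *attached* to a proposed class $\beta$, that is, merged with it, only after checking that $I(x;\beta|C)>0$. All merged sets are therefore pure.

### C.1 Separating superposed tests

We use the classical coin-weighing theorem [3, 4, 14]: *a deterministic polynomial-time algorithm finds an unknown subset $D$ of a $d$-element set with $O(d/\log(d+1))$ queries of the form $A\mapsto|A\cap D|$.*

Write $w(A)=\sum_{x\in A}w_x$. A set of items with positive weights is *constant* if its weights are equal. It is *dissociated* if its subsets have distinct total weights.

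**Proposition 6.**

(a) *For $s\ge1$, any $d$ items with known positive weights can be split into dissociated sets of size $s$ and at most $3^s$ constant sets, in time polynomial in $d$ and $3^s$.*

(b) *Given a batch of $d\ge1$ simple items with known weights and a subfamily $S$, the items with $\beta(x)\in S$ can be found in polynomial time with $O(d/\log(d+1))$ evaluations.*

*Proof.* (a) Grow a dissociated set greedily. Whenever it reaches size $s$, remove it and start again. The process ends with a maximal dissociated subset $D$ of the remaining items, with $|D|<s$. Adding any other remaining item $x$ creates two subsets of equal weight, exactly one of which contains $x$. Every remaining weight is thus a combination of the weights of $D$ with coefficients in $\{-1,0,1\}$. At most $3^s$ distinct weights remain.

(b) Apply (a) with $s=\max(1,\lfloor\log_9d\rfloor)$. By (1), one value $I(G;S|C)$ determines all the indicators of a dissociated set $G$. They are found by listing its $2^s$ subsets. On a constant set of size $d_i$, (1) simulates counting queries, so the cost is
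$$O(d_i/\log(d_i+1))=O(d^{1/4}+d_i/\log(d+1)).$$
There are at most $3\sqrt d$ constant sets. The total cost is $O(d/s+d^{3/4}+d/\log(d+1))$, as required. ∎

We call one application of (b) a *reading*. If the parents lie among $t$ known classes, $\lceil\log t\rceil$ readings identify them, one for each bit of their index.

### C.2 Many items depending on a small set

**Proposition 7.** *Let $C,W,X$ be disjoint, with $|W|\le b$ and $I(x;W|C)>0$ for all $x\in X$. In polynomial time and with $O(n)$ evaluations, one can find a partition into pure sets with expected gain at least $|X|/4$.*

*Proof.* Assume $X\neq\emptyset$. Cut $X$ into blocks of size $M=b^2$, the last possibly smaller. Run FRAME, using INSERT to cluster the minor. The minor has $O(b^3)$ items, so this costs $O(b^6)=O(n)$. Let $t=|\mathcal B|\le b$.

We show that all parents in a regular block $Z$ can be found with $O(M)$ expected evaluations. First compute $H(x|C)$ and $H(x|C\cup W)$ for every $x\in Z$, which gives the weights.

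*Candidate classes.* Set $b_j=2^{2^j}$ and $t_j=b_j^4$ for $j\ge0$. Let $J$ be the first index with $t_J\ge t$. Draw $t$ independent uniform items of $Z$ and find their parents directly, at cost $O(t^2)=O(M)$. For $j<J$, let $S_j$ consist of the parents of the first $t_j$ draws, and let $S_J=\mathcal B$. These subfamilies are nested, and $S_j$ has at most $t_j$ classes. Test every item against the at most 16 classes of $S_0$. Then order $Z$ uniformly at random.

*Stages.* At the start of stage $j=0,\dots,J-1$, the unresolved items are those whose parent is outside $S_j$. Cut the ordering of $Z$ into windows of length $b_j$, the last possibly shorter. In each window, let $T$ be the set of unresolved items, and check whether it is a batch.

If it is, one reading finds the subset $T'$ with parents in $S_{j+1}$. A further $8\log b_j$ readings on $T'$ identify these parents. Distinguishing the cases $|T'|\le\sqrt{b_j}$ and $|T'|>\sqrt{b_j}$, the cost is
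$$O\big(b_j/\log b_j+\sqrt{b_j}\log b_j+|T'|\big)=O(b_j/\log b_j+|T'|).$$
If $T$ is not a batch, do the same for each of its singletons, at total cost $O(b_j\log b_j)$.

*Expected cost.* By regularity and Proposition 1(a), items with distinct parents form a batch. Let $p_\beta$ be the fraction of $Z$ with parent $\beta$. Two fixed positions of the ordering share a parent outside $S_j$ with probability at most
$$\sum_\beta p_\beta^2(1-p_\beta)^{t_j}\le 1/t_j .$$
So $T$ fails to be a batch with probability at most $b_j^2/t_j=b_j^{-2}$, and this case contributes $O(1)$ expected evaluations per window. Since $b_j<t\le M$, there are at most $2M/b_j$ windows. The sets $T'$ are disjoint over all stages. The expected total is therefore $O(M+\sum_jM2^{-j})\le c_0M$ for an absolute constant $c_0$.

Run this procedure on every block with a budget of $2c_0M$ evaluations, and check the proposed attachments. The total cost is $O(n)$. Each regular block is fully attached with probability at least $1/2$. Proposition 4 gives at least $|X|/4$ attached items in expectation, and each contributes one to the gain. ∎

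### C.3 Removing items with several parents

Fix a frame. Let $G$ be a batch with known positive weights that is constant or dissociated. Its *test* draws a uniform subfamily $S$ and an independent uniform subset $A\subseteq G$. It accepts if all of the following hold.

1. $I(A;G\setminus A|C\cup S)=I(A;G\setminus A|C\cup\bar S)=0$.
2. $I(G;S|C)+I(G;\bar S|C)=w(G)$.
3. If $G$ is constant with weight $w$, then $I(A;S|C)\in\{0,w,\dots,|G|w\}$. Otherwise, $I(G;S|C)=w(D)$ for some $D\subseteq G$, necessarily unique, and $I(A;S|C)=w(A\cap D)$.

The test costs $O(1)$ evaluations.

**Proposition 8.** *If every item of $G$ is simple, the test accepts. Otherwise it rejects with probability at least $1/4$.*

*Proof.* Suppose that all items are simple. Then (1) gives conditions 2 and 3. It also shows that $H(\cdot|C\cup S)=H(\cdot|C)-I(\cdot\,;S|C)$ is additive on $G$, and likewise for $\bar S$. This gives condition 1.

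Now let $y\in G$ have at least two parents. With probability at least $1/2$, both $S$ and $\bar S$ contain a parent of $y$. Fix such an $S$. It suffices to show rejection with probability at least $1/2$ over $A$. Write $v_x=I(x;S|C)$ and $\bar v_x=I(x;\bar S|C)$. By Proposition 2(a), $v_y<w_y$ and $\bar v_y<w_y$.

Suppose that the singletons of $G$ fail to be independent given $C\cup S$, or given $C\cup\bar S$. The corresponding minor on $G$ then has two items in one cluster. With probability $1/2$ the set $A$ separates them, and condition 1 fails.

Otherwise $I(A;S|C)=\sum_{x\in A}v_x$ for every $A\subseteq G$, and similarly for $\bar S$. We may assume that condition 2 holds. Since $v_x+\bar v_x\le w_x$ for every $x$, equality then holds for every $x$. In particular,
$$0<v_y<w_y .$$
Pair the sets $A$ that differ only in $y$. In the constant case, the two values of $I(A;S|C)$ differ by $v_y$, so at most one is a multiple of $w$. In the dissociated case, either $D$ does not exist, or the two values of $I(A;S|C)-w(A\cap D)$ differ by $v_y-w_y\mathbf 1[y\in D]\ne0$. In all cases, condition 3 fails for at least one set of each pair. ∎

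**Proposition 9.** *Let $T$ be a batch of at most $b$ items with known positive weights, of which $g_T$ are simple. For $n\ge n_*$, a polynomial-time procedure with $O(b)$ evaluations attaches at least $g_T-|T|/K$ items in expectation.*

*Proof.* Set $s=\lfloor\log_9b\rfloor$ and $R=\lceil5\log b\rceil$, and let $r_0$ be a constant. For $r=1,\dots,R$, put
$$s_r=\min\big(s,\lceil(r/r_0)^2\rceil\big).$$
In pass $r$, apply Proposition 6(a) to the surviving items with parameter $s_r$, and cut the constant sets into pieces of size $s_r$, with at most one smaller piece each. This gives at most $b/s_r+\sqrt b$ sets. Test each one with fresh randomness, and discard every rejected set.

The number of tests is at most
$$\sum_{r\le R}\big(b/s+br_0^2/r^2+\sqrt b\big)=O(r_0^2\,b).$$

By Proposition 8, the expected number of non-simple items entering pass $r$ is at most $(3/4)^{r-1}|T|$. A simple item is discarded only if its set contains a non-simple one. The expected number of discarded simple items is therefore at most
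$$|T|\sum_{r\ge1}(s_r-1)(3/4)^{r-1}\le\frac{|T|}{r_0^2}\sum_{r\ge1}r^2(3/4)^{r-1}=\frac{112\,|T|}{r_0^2}.$$
The probability that some non-simple item survives all passes is at most $b(3/4)^R\le1/b$.

Finally, perform at most $\lceil\log n\rceil$ readings on the survivors, and check the proposed attachments. This costs $O(b)$, because $\log n\le6\log b$. If all survivors are simple, all are attached. The expected number attached is thus at least $g_T-(112/r_0^2+1/b)|T|$. Choose $r_0$ and $n_*$ so that the factor in parentheses is at most $1/K$. ∎

### C.4 The procedure ATTACH

Compute the singleton scores and remove from $X$ the items of weight zero. If $X$ is now empty, then $g=0$ and we return the partition into singletons.

Otherwise order $X$ uniformly at random and scan its first $h=\lceil|X|/2\rceil$ items. Maintain a current batch, initially empty. Accept an item if adding it still gives a batch, and skip it otherwise. When the batch reaches size $b$, store it and start a new one. Store the last batch as well.

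Let $T_i$ be the current batch just before step $i$. Let $F_i$ be the set of items $x\in X\setminus T_i$ such that
$$I(x;T_i|C)>0\quad\text{or}\quad I(x;T_i|C\cup W)>0.\tag{3}$$
The $i$th item is skipped exactly when it lies in $F_i$. Given the past, it is uniform among $|X|-i+1\ge h$ items. Hence the expected number of skipped items is at most
$$\rho=\frac1h\sum_{i\le h}\mathbb E|F_i| .$$

We now form two partitions.

- Apply Proposition 9 to each of the at most $n/b+1$ stored batches. In expectation they contain at least $g/2-\rho$ simple items. The resulting gain $\Gamma_1$ satisfies $\mathbb E\Gamma_1\ge g/2-\rho-n/K$.
- Draw $i$ uniformly from $\{1,\dots,h\}$, and compute the two sets defined by the conditions in (3). The larger has at least $|F_i|/2$ items. Apply Proposition 7 to it, with the small set $T_i$ and the corresponding conditioning set. The resulting gain $\Gamma_2$ satisfies $\mathbb E\Gamma_2\ge\rho/8$.

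Return the partition with the larger gain. The total cost is $O(n)$, and
$$\mathbb E\max(\Gamma_1,\Gamma_2)\ge\tfrac19\mathbb E\Gamma_1+\tfrac89\mathbb E\Gamma_2\ge g/18-n/K .$$
This proves Proposition 5. ∎

## D Proof of Theorem 2

We use induction on the number of items, so the theorem may be assumed for the smaller recursive calls.

**Correctness.** Only pure sets are contracted. An item output by the test of step 1 is pure and independent of the rest, so it is a cluster. Proposition 1(d) and the correctness of INSERT show that a terminating run outputs $\Pi$.

**Progress in one round.** Suppose that $n\ge n_*$ after step 1. Every remaining item has $I(x;V\setminus x)>0$. The singletons of $B$ are independent, and $I(y;B)>0$ for every $y\in Y$. We show that the round makes at most one recursive call, on at most $m<n$ items, where $m$ is determined by step 2 and
$$\mathbb E[\text{gain}]\ge m+n/K.\tag{4}$$
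The gain of the round is at least the gain of each of its calls to ATTACH.

*First case: $|Y|<n/200$.* Let $I^*$ denote information for the dual score. Expanding the definitions gives, for $x\in B$,
$$I^*(x;Y)=I(x;Y|B\setminus x)=I(x;V\setminus x)>0,$$
where we used $I(x;B\setminus x)=0$. Thus FRAME applies, and its recursive call has at most $m=3|Y|<3n/200$ items. By Propositions 4 and 5, the expected gain is at least
$$\frac{|B|}{36}-\frac nK\ge\frac{199\,n}{7200}-\frac nK\ge m+\frac nK .$$

*Second case: $|Y|\ge n/200$.* Let $d_y\ge1$ be the number of parents of $y$ among the singletons of $B$. If $B\setminus W$ is moved to the conditioning set, the parents of $y$ are exactly its former parents in $W$, because the defining information $I(y;v|B\setminus v)$ is unchanged.

Divide $Y$ into 25 sets: those with $2^{j-1}<d_y\le2^j$ for $j=0,\dots,23$, and the one with $d_y>K$. One of them has at least $n/5000$ items.

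- If $2^{j-1}<d_y\le2^j$, put $p=2^{-j}$. In call $j$ of step 4(a), the item $y$ is simple with probability $d_yp(1-p)^{d_y-1}\ge1/(2e)>1/6$.
- If $d_y>K$, the set $W$ of step 4(b) contains a parent of $y$ with probability at least $1-(1-1/K)^K\ge1-1/e$, and then $y\in X$. By Proposition 4, the expected number of simple items in that call is at least $(1-1/e)/2>1/6$ times the number of such $y$.

Some call therefore has $\mathbb Eg\ge n/30000$. By Proposition 5, the expected gain is at least $n/540000-n/K\ge14n/K$. The recursive call has at most $m=3\lceil n/K\rceil\le6n/K$ items. This proves (4).

**Total cost.** Every score obtained by repeated minors, duals and contractions has the form $S\mapsto H(\sigma(S))-H(\sigma(\emptyset))$ for a known map $\sigma$. Once the second term is stored, each of its values costs one evaluation of $H$.

Let $a_i$ be the number of items at the start of round $i$, with $a_0=N$ and $a_i=0$ after termination. Apart from its recursive call, the round costs at most $c\,a_i$ evaluations for an absolute constant $c$. Set $\kappa=cK$. By induction, the recursive call costs at most $\kappa m$ in expectation. Counting the items deleted in step 1, inequality (4) gives
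$$\mathbb E[a_i-a_{i+1}\mid\text{past}]\ge m+a_i/K .$$
This also holds, with $m=0$, for a round that finishes with INSERT. Consequently,
$$\mathbb E[\text{cost of round }i\mid\text{past}]\le c\,a_i+\kappa m\le\kappa\,\mathbb E[a_i-a_{i+1}\mid\text{past}].$$
Summing over $i$ bounds the expected cost by $\kappa N$.

Every round, including those in recursive calls, makes at least one evaluation and does polynomial work of its own. Hence the algorithm terminates almost surely, in expected polynomial time. ∎

## E Proof of Theorem 3

The algorithm tests the vanishing of informations, the additivity of scores, the equality of sums of weights or informations, and whether an information equals $jw_x$ for some $0\le j\le N$. Each test asks whether an integer combination of values of $H$ is zero, and the absolute values of its coefficients sum to at most $c_1N$ for a constant $c_1$. There are finitely many such combinations. Let $\gamma>0$ be the smallest nonzero absolute value among them, or 1 if all vanish. If
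$$c_1Ne_L<\tau<\gamma/2,\tag{5}$$
every test gives the same answer as with the true score. In part (a), condition (5) holds almost surely for all large $L$.

For part (b), suppose only that $c_1Ne_L<\tau$. A combination declared nonzero is then truly nonzero. Every merge, at any depth of the recursion, joins sets after a conditional information between them has been declared nonzero, or joins overlapping sets. A conditional information of a minor, dual or contraction is also a conditional information of $H$. By induction and Proposition 1(c), all sets formed are pure. An output with exactly $k$ parts is therefore $\Pi$.

Let $j_0$ be the first index with $\tau_{j_0}<\gamma/2$, and fix $i$. With probability tending to one, $c_1Ne_L<\tau_{j_0+i}$. On this event, none of the first $j_0+i$ runs can return a wrong partition with $k$ parts. Each of the last $i$ of these runs satisfies (5). By Theorem 2 and Markov's inequality, each returns $\Pi$ within its budget with probability at least $1/2$, independently given the sample. The claimed bound follows. ∎
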